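# Converting Between ν-SVM and C-SVM: Tight Worst-Case Bounds on Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang and Lin showed that each C-SVM has the same solutions, after scaling, as a ν-SVM with a data-dependent parameter $\nu_C$. They remarked that neither parameter can be found from the other without training. We prove a worst-case form of this remark for randomized algorithms that see $l$ training points only through adaptively chosen values of a kernel bounded by one. For every fixed $C$, estimating $\nu_C$ within any fixed error below $1/2$ takes $\Omega(l^2)$ kernel evaluations, for both the linear and the RBF kernel. For $\nu$ bounded away from one, finding the matching $C$ within any prescribed factor also takes $\Omega(l^2)$ evaluations. More generally, if $\nu$ is bounded away from one and both $l$ and $C\nu l$ are large, distinguishing $\nu_C\ge\nu$ from $\nu_C\le\nu/500$ takes $\Theta(l^2\min\{1,C\}\min\{1,C\nu\})$ evaluations. The bounds are unconditional and lose no logarithmic factors. The hard examples are high-dimensional and have two classes of equal size.

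## 1 Introduction

Support vector classification has two standard parametrizations. Let $\mathbf x_1,\dots,\mathbf x_l$ be training vectors with labels $y_i\in\{1,-1\}$, let $K(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')$ be a kernel, and put $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$. With its objective divided by $Cl$, the C-SVM is

$$
J(C)=\min_{\mathbf w,b}\ \frac{\|\mathbf w\|^2}{2Cl}+H(\mathbf w,b),\qquad
H(\mathbf w,b)=\frac1l\sum_{i=1}^l\max\{0,\,1-y_i(\mathbf w^T\phi(\mathbf x_i)+b)\}.
\tag{1.1}
$$

Its dual is

$$
J(C)=\max_{\boldsymbol\alpha}\ \mathbf e^T\boldsymbol\alpha-\frac{Cl}{2}\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha,
\qquad \mathbf y^T\boldsymbol\alpha=0,\quad 0\le\alpha_i\le 1/l,
\tag{1.2}
$$

where $\mathbf e=(1,\dots,1)^T$. The dual of the ν-SVM (Schölkopf et al. 2000) minimizes $\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha$ under the same constraints and $\mathbf e^T\boldsymbol\alpha\ge\nu$.

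Chang and Lin (2001, Section 2) determined how the two problems are related. All solutions of (1.2) have the same sum $\nu_C=\mathbf e^T\boldsymbol\alpha$, and they are exactly the dual solutions of the ν-SVM with $\nu=\nu_C$. We then say that $C$ *matches* $\nu$. The function $\nu_C$ is continuous and nonincreasing. Its limit $\nu_*$ as $C\to\infty$ is the largest $\nu$ for which the ν-SVM has the trivial solution $\mathbf w=0$. If $\mathbf Q$ is positive definite and the classes have equal size, every $\nu\in(0,1]$ has a matching $C$.

That paper leaves two computational issues open. At the end of its Section 2 it states, without proof, that passing from one parameter to the other requires solving the problem. In its Section 5 it notes that the decomposition method for ν-SVM computes $\lceil\nu l\rceil$ columns of $\mathbf Q$ before the first iteration, and suggests that this may be a drawback.

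We study both issues by counting kernel evaluations. An algorithm is given $l$, $\mathbf y$ and the parameters, and may read entries of $\mathbf Q$. It may be adaptive and randomized, and it must be correct with probability at least $2/3$. Its cost is the largest number of entries it reads. Throughout we assume $K(\mathbf x_i,\mathbf x_i)\le1$. The basic task is the following.

> **Comparison problem.** Given $C$, $\nu$ and $\delta$, and the promise that either $\nu_C\le\delta\nu$ or $\nu_C\ge\nu$, decide which holds.

Our main result (Theorem 3) is that its cost is

$$
\Theta\bigl(l^2\min\{1,C\}\min\{1,C\nu\}\bigr)
\tag{1.3}
$$

for fixed $\delta\le1/500$, even $l$, $\nu\le1-\delta$, and $l\min\{1,C\nu\}$ sufficiently large. For fixed $C$ and $\nu$ this is a constant fraction of $\mathbf Q$. At $C=1$ it has the order of the $\lceil\nu l\rceil$ initial columns.

The closest earlier work is that of Cesa-Bianchi et al. (2015). They bound the number of kernel evaluations needed to *output a good predictor*. For the hinge loss with regularization parameter $\lambda$, their bound has order $1/\lambda^2$. Fernández et al. (2019) give nearly tight bounds for outputting a kernel ridge regression solution or a clustering. Both papers hide repeated points at random positions, and we use this device too. Backurs et al. (2017) prove nearly quadratic time bounds for the SVM optimal value, assuming the strong exponential time hypothesis and requiring very high accuracy.

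A lower bound for producing a solution does not apply to a single number such as $\nu_C$, and such numbers are often cheaper. A support size can be estimated with a logarithmic factor fewer samples than are needed to learn the distribution (Valiant and Valiant 2011). Under distributional assumptions, the error of the best linear model can be estimated from too few samples to fit it (Kong and Valiant 2018). The related lower bounds for testing halfspaces (Blais et al. 2021; Chen and Patel 2022), which concern a different promise and access model, also leave logarithmic gaps to the cost of learning. We show that for $\nu_C$ at fixed $C$ there is no saving beyond a constant factor.

Section 2 proves the upper bound. Section 3 encodes one bit so that a constant fraction of the encoding must be read to learn it. Section 4 decodes this bit by a system of linear inequalities with linear size and large margin; this is the step that avoids logarithmic losses. Section 5 turns the system into training data. Section 6 proves the main results, and Section 7 discusses their scope.

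## 2 An Upper Bound for the Comparison Problem

We say that the data have *margin* $\gamma$ if $y_i(\mathbf w^T\phi(\mathbf x_i)+b)\ge\gamma$ for all $i$, for some $b$ and some $\|\mathbf w\|\le1$. We first collect some consequences of duality.

**Lemma 1** *Let $(\mathbf w_C,b_C)$ solve (1.1). Then*

$$
\nu_C=\frac{\|\mathbf w_C\|^2}{Cl}+H(\mathbf w_C,b_C),\qquad J(C)\le\nu_C\le2J(C).
$$

*If the data have margin $\gamma$, then $\nu_C\le1/(Cl\gamma^2)$. If $\boldsymbol\alpha$ is feasible for (1.2), then $\nu_C\ge\mathbf e^T\boldsymbol\alpha-\frac{Cl}2\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha$.*

**Proof.** At optimality $\mathbf w_C=Cl\sum_i\alpha_iy_i\phi(\mathbf x_i)$, so (1.2) gives $J(C)=\nu_C-\|\mathbf w_C\|^2/(2Cl)$. Comparing with (1.1) proves the displayed relations. A separator with margin $\gamma$, divided by $\gamma$, shows that $J(C)\le1/(2Cl\gamma^2)$. The last claim follows from $\nu_C\ge J(C)$. □

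The algorithm counts the updates of a perceptron. Its analysis follows the classical mistake bounds (Novikoff 1962; Freund and Schapire 1999); see Cotter et al. (2012) for related kernel costs of training. Put $\bar{\mathbf x}_i=y_i(\phi(\mathbf x_i),1)$, so that $\bar{\mathbf x}_i^T\bar{\mathbf x}_j=Q_{ij}+y_iy_j$.

**Algorithm 1** *Let $M_0=\lceil C\nu l/8\rceil$ and $T=\lceil24M_0/\nu\rceil$. Start with $\bar{\mathbf w}=0$ and draw $T$ independent uniform indices. For each drawn index $i$ in turn, if $\bar{\mathbf w}^T\bar{\mathbf x}_i<1$, add $\bar{\mathbf x}_i$ to $\bar{\mathbf w}$. As soon as $M_0$ updates have been made, stop and answer "$\nu_C\ge\nu$". If this never happens, answer "$\nu_C\le\delta\nu$".*

**Theorem 1** *If $\delta\le1/500$, $\nu\le1$ and $C\nu l\ge128$, Algorithm 1 solves the comparison problem with at most $7l^2\min\{1,C\}\min\{1,C\nu\}$ evaluations.*

**Proof.** The algorithm needs $Q_{ij}$ only when $i$ was drawn and $j$ caused an update. There are at most $\min\{l,T\}\min\{l,M_0\}$ such entries. Since $M_0\le C\nu l/4$ and $T\le25M_0/\nu\le7Cl$, the cost is as stated.

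Let $\xi$ denote the hinge loss of the current $\bar{\mathbf w}$ on the drawn point. An update increases $\|\bar{\mathbf w}\|^2$ by at most $2(1-\xi)+2$, and a step without an update has $\xi=0$. Hence, after $M$ updates,

$$
\|\bar{\mathbf w}\|^2+2\textstyle\sum\xi\le4M.
\tag{2.1}
$$

Suppose $\nu_C\ge\nu$, so $J(C)\ge\nu/2$. Before each executed step, (2.1) gives $\|\bar{\mathbf w}\|^2\le C\nu l/2$. By (1.1), the conditional expectation of $\xi$ is then at least $\nu/4$. Since $\sum\xi\le2M_0$, the expected number of executed steps is at most $8M_0/\nu$. Thus all $T$ steps are executed with probability at most $1/3$.

Suppose $\nu_C\le\delta\nu$. Lemma 1 gives $\|\mathbf w_C\|^2\le8\delta M_0$ and $H(\mathbf w_C,b_C)\le\delta\nu$. Clipping $b_C$ to absolute value at most $1+\|\mathbf w_C\|$ does not increase $H$. We obtain a vector $\mathbf u=(\mathbf w_C,b)$ with $\|\mathbf u\|^2\le24\delta M_0+2$. Its total loss $L$ on the $T$ draws is at most $75\delta M_0$ with probability at least $2/3$. Now

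$$
M-L\le\mathbf u^T\bar{\mathbf w}\le2\|\mathbf u\|\sqrt M\le M/2+2\|\mathbf u\|^2 .
$$

In that event $M\le246\delta M_0+8<M_0$, because $M_0\ge16$. □

## 3 Hiding One Bit

We encode a uniform bit $\sigma\in\{0,1\}$ in two stages. The first applies polynomial secret sharing (Shamir 1979) recursively. It is known that the leaves of a tree can determine its root while very noisy leaves reveal almost nothing (Mossel 2001; Janson and Mossel 2004). Here the alphabets grow with the level, so that the decoding losses in Section 4 are summable.

Let $q_j=2^{j+4}$ and let $\mathbb F_j$ be the field with $q_j$ elements. Put $L_0=1$ and $L_j=q_0\cdots q_{j-1}=2^{4j+j(j-1)/2}$. Then

$$
\sum_{j\ge0}\frac1{q_j}=\frac18,\qquad
\sum_{j\ge0}\frac{q_j^d}{\sqrt{L_j}}<\infty\quad\text{for every fixed }d.
\tag{3.1}
$$

Call $N$ *admissible* if $N=RL_k$ with integers $k\ge1$ and $1\le R<q_k$. Every interval $[N_0/2,N_0]$ with $N_0\ge16$ contains an admissible number, and $k\to\infty$ as $N\to\infty$.

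For such an $N$, take $R$ trees with roots at level $k$ and leaves at level $0$. A node $v$ at level $j\ge1$ has one child $v(x)$ for each $x\in\mathbb F_{j-1}$. Thus level $j$ has $N/L_j$ nodes.

For $j\ge1$, fix an injection $s\mapsto(s',s'')$ from $\mathbb F_j$ into $\mathbb F_{j-1}^2$, and define

$$
\pi_{s,r}(x)=r+s'x+s''x^2,\qquad s\in\mathbb F_j,\quad r,x\in\mathbb F_{j-1}.
$$

Two such polynomials with different $s$ agree at no more than two points.

Each node $v$ at level $j$ receives a symbol $s_v\in\mathbb F_j$. All roots receive $\sigma$. An internal node $v$ draws an independent uniform $r_v\in\mathbb F_{j-1}$ and gives the symbol $\pi_{s_v,r_v}(x)$ to its child $v(x)$.

Let $\boldsymbol\chi\in\{0,1\}^{16N}$ record the leaf symbols: $\chi_{v,s}=1$ exactly when $s=s_v$. Note that $\|\boldsymbol\chi\|^2=N$.

**Lemma 2** *There is an absolute constant $\beta>0$ such that no rule guesses $\sigma$ from one sample of $\mathcal N(6\beta\boldsymbol\chi,\mathbf I)$ with probability above $1/2+1/q_k$.*

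**Proof.** The 16 coordinates of a leaf have one of 16 Gaussian densities. For small $\beta$, the pointwise minimum of these densities has integral at least $1-1/512$. The sample can therefore be generated as follows. Each leaf is *exposed* independently with probability $\rho_0=1/512$, and the coordinates of an unexposed leaf are drawn from a law that does not depend on its symbol. It suffices to consider a rule that sees the exposed leaves and their symbols.

Call an internal node exposed if at least two of its children are exposed, and fix the pattern of exposure. We claim that if $v$ is not exposed, the joint law of the exposed leaf symbols below $v$ does not depend on $s_v$.

This is trivial for a leaf. For an internal node, the subtrees of its children are independent given the children's symbols. By induction, the observations under each unexposed child have a fixed law. At most one child is exposed, and its symbol is uniform for every $s_v$ because $r_v$ is uniform. This proves the claim.

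Let $\rho_j$ be the probability that a node at level $j$ is exposed. Then $\rho_{j+1}\le q_j^2\rho_j^2/2$, so $\rho_j\le1/(2q_j^2)$ by induction. Some root is exposed with probability at most $R\rho_k<1/q_k$. Otherwise the observations are independent of $\sigma$. □

Lemma 2 does not protect against an algorithm that chooses which leaves to read, since $3^k$ suitable leaves determine $\sigma$. The second stage removes this choice. It uses the following form of a standard splitting property of Gaussian observations.

**Lemma 3** *Given one sample of $\mathcal N(\boldsymbol\theta,\mathbf I)$, with $\boldsymbol\theta$ unknown, one can answer adaptively chosen vectors $\mathbf a_1,\mathbf a_2,\dots$ by $\mathbf a_i^T\boldsymbol\theta$ plus fresh independent $\mathcal N(0,1)$ noise, as long as $\sum_i\mathbf a_i\mathbf a_i^T\preceq\mathbf I$.*

**Proof.** Put $\mathbf P_i=\mathbf I-\sum_{j\le i}\mathbf a_j\mathbf a_j^T$. We maintain a vector $\mathbf Y_i$ whose law, given $\boldsymbol\theta$ and the first $i$ questions and answers, is $\mathcal N(\mathbf P_i^{1/2}\boldsymbol\theta,\mathbf I)$. The given sample is $\mathbf Y_0$.

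Let $\mathbf M$ be the matrix $\mathbf P_{i+1}^{1/2}$ with the row $\mathbf a_{i+1}^T$ placed on top. Since $\mathbf M^T\mathbf M=\mathbf P_i$, the polar decomposition gives $\mathbf M=\mathbf W\mathbf P_i^{1/2}$ with $\mathbf W^T\mathbf W=\mathbf I$. For a fresh standard Gaussian vector $\mathbf G$,

$$
\mathbf W\mathbf Y_i+(\mathbf I-\mathbf W\mathbf W^T)\mathbf G\sim\mathcal N(\mathbf M\boldsymbol\theta,\mathbf I).
$$

Use the first coordinate as the answer and the others as $\mathbf Y_{i+1}$. □

Let $\tau=\mathrm E[G\,\mathrm{sgn}(\beta G+G')]\in(0,1)$, where $G,G'$ are independent standard normal variables. Put $\kappa=\lceil102400/\tau^2\rceil$ and $m=\kappa N$.

Independently of the trees, draw an $m\times16N$ matrix $\mathbf A$ with independent $\mathcal N(0,1/N)$ entries, and independent standard normal variables $G_1,\dots,G_m$. Define

$$
\boldsymbol\lambda=\mathbf A\boldsymbol\chi,\qquad
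\zeta_a=\mathrm{sgn}(\beta\lambda_a+G_a),\quad a=1,\dots,m,\qquad
\mathbf B=\frac{\mathbf A^T}{\tau\kappa}.
$$

The encoding of $\sigma$ is $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)^T$. The vector $\mathbf B\boldsymbol\zeta$ is the usual linear estimate of $\boldsymbol\chi$ from one-bit measurements (Plan and Vershynin 2013).

**Lemma 4** *There is an absolute constant $\eta>0$ such that the following hold for all large admissible $N$.*

*(a) With probability at least $0.98$,*

$$
\|\mathbf B\boldsymbol\zeta-\boldsymbol\chi\|^2\le N/64,\qquad
\sum_a\lambda_a^4\le4m,\qquad \|\mathbf B\|\le1.
\tag{3.2}
$$

*(b) A procedure that knows $\mathbf A$ and adaptively reads at most $\eta N$ entries of $\boldsymbol\zeta$ guesses $\sigma$ with probability at most $0.51$.*

**Proof.** We use the fact that a $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Write $\mathbf A_a$ for row $a$ of $\mathbf A$, viewed as a column vector.

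(a) Condition on $\boldsymbol\chi$. The $\lambda_a$ are independent standard normal variables, so the second inequality holds with probability $1-o(1)$. So does the third, since it follows from $\|\mathbf A\|\le\sqrt\kappa+5$.

The part of $\mathbf A_a$ orthogonal to $\boldsymbol\chi$ is independent of $\zeta_a$. Hence $\mathrm E[\zeta_a\mathbf A_a]=\tau\boldsymbol\chi/N$ and $\mathrm E[\mathbf B\boldsymbol\zeta]=\boldsymbol\chi$. Independence of the rows gives

$$
\mathrm E\|\mathbf B\boldsymbol\zeta-\boldsymbol\chi\|^2\le\frac{16m}{\tau^2\kappa^2}\le\frac N{6400}.
$$

So the first inequality fails with probability at most $0.01$.

(b) Choose $\eta\le1$ with $\eta\ln(e\kappa/\eta)\le1/4$. By a union bound, with probability at least $1-e^{-N/4}$ every submatrix of at most $\eta N$ rows of $\mathbf A$ has norm at most $6$.

Fix such an $\mathbf A$, and apply Lemma 3 with $\boldsymbol\theta=6\beta\boldsymbol\chi$ and questions $\mathbf A_a/6$. The signs of the answers simulate the entries read by the procedure. By Lemma 2, its overall success probability is at most $1/2+1/q_k+e^{-N/4}$. □

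## 4 Decoding by Linear Inequalities

We now construct linear forms that can all be made positive if $\sigma=1$, but not if $\sigma=0$. We identify a form with its coefficient vector and write $f_-=\max\{0,-f\}$. In this section $c$ denotes absolute constants.

We need a theorem of Kashin (1977); see also Ball (1997, Lecture 4). There is an absolute constant $\Lambda\ge1$ such that, for every $m$, some union $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{2m}$ of two orthonormal bases of $\mathbb R^m$ satisfies

$$
\frac{\|\mathbf u\|}{\sqrt m}\le\frac{\Lambda}{2m}\sum_{a=1}^{2m}|\boldsymbol\psi_a^T\mathbf u|
\qquad\text{for all }\mathbf u\in\mathbb R^m.
\tag{4.1}
$$

Put $\epsilon=(\tau/(88\Lambda))^4$, and set $\zeta_a=1$ for $m<a\le2m$.

The variable $\mathbf w$ consists of a scalar $w_0$, vectors $\mathbf u\in\mathbb R^m$ and $\bar{\mathbf u},\mathbf z\in\mathbb R^{2m}$, and a scalar $w_{v,s}$ for each internal node $v$ and each symbol $s$ of its level. We abbreviate

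$$
t=\frac{w_0}{\sqrt N},\qquad
p_{v,s}=\begin{cases}
(\mathbf B\mathbf u)_{v,s}&\text{if $v$ is a leaf},\\[2pt]
q_jw_{v,s}/\sqrt{L_j}&\text{if $v$ is at level }j\ge1.
\end{cases}
$$

The intended values are $t=1$, $\mathbf u=\boldsymbol\zeta$, and $p_{v,s}$ close to the indicator of $s=s_v$. The forms are

$$
\pm(\zeta_a\bar u_a-t)+\epsilon t,\qquad a=1,\dots,2m,
\tag{4.2}
$$

$$
\pm(u_a-\bar u_a)+\epsilon t,\qquad a=1,\dots,m,
\tag{4.3}
$$

$$
z_a\pm\boldsymbol\psi_a^T\mathbf u,\qquad a=1,\dots,2m,
\tag{4.4}
$$

$$
3t-\frac1{2m}\sum_az_a\qquad\text{and}\qquad t,
\tag{4.5}
$$

and, for each node $v$ at level $j\ge1$, each $s\in\mathbb F_j$ and each $r\in\mathbb F_{j-1}$,

$$
q_j^3\Bigl(p_{v,s}-\frac1{q_{j-1}}\sum_{x\in\mathbb F_{j-1}}p_{v(x),\pi_{s,r}(x)}+\frac{3t}{q_{j-1}}\Bigr).
\tag{4.6}
$$

Finally, there is the *output form*

$$
g=\frac t4-\frac1R\sum_{v\text{ root}}p_{v,0}.
$$

The forms (4.2) are called *secret* for $a\le m$ and *decoys* for $a>m$. All forms other than the secret ones are known once $\mathbf A$ is known.

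Let $\mathcal F$ consist of all forms except $g$ and the decoys. Give $f\in\mathcal F$ the weight $\omega_f=1/m$ in (4.2)–(4.4), $\omega_f=1$ in (4.5), and $\omega_f=L_j/(Nq_j^3)$ in (4.6). For $E\subseteq\{1,\dots,m\}$, let $\mathcal F_E$ be $\mathcal F$ without the secret forms whose index lies in $E$.

**Lemma 5** *There is an absolute constant $c_0\ge1$ such that (3.2) implies the following.*

*(a) Every form has norm at most $c_0$. Moreover, $\omega_f\ge1/(c_0N)$, $\sum_{f\in\mathcal F}\omega_f\le c_0$, and*

$$
\Bigl\|gg^T+\sum_{f\in\mathcal F}\omega_fff^T\Bigr\|_F\le\frac{c_0}{\sqrt N}.
$$

*(b) If $\sigma=1$, there is a $\mathbf w$ with $\|\mathbf w\|\le c_0\sqrt N$ at which every form, including $g$ and the decoys, is at least $1/c_0$.*

*(c) If $\sigma=0$ and $|E|\le\epsilon m$, then for every $\mathbf w$,*

$$
g(\mathbf w)\le c_0\sum_{f\in\mathcal F_E}\omega_ff(\mathbf w)_-.
$$

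**Proof.** (a) The weighted forms in (4.2)–(4.5) have bounded norms and bounded total weight. A form (4.6) at level $j$ has norm at most $cq_j^4/\sqrt{L_j}$; for $j=1$ this uses $\|\mathbf B\|\le1$. The total weight at level $j$ is at most $1/q_j$. Also $\|g\|^2\le2q_k^2/N\le c/\sqrt N$. With (3.1), these facts give all claims except the last.

For the last claim, recall that $\|\mathbf S\|_F^2\le\|\mathbf S\|\,\mathrm{tr}\,\mathbf S$ when $\mathbf S\succeq0$. The weighted forms in (4.2)–(4.5) satisfy $\sum\omega_ff(\mathbf w)^2\le c\|\mathbf w\|^2/N$. Their part of the matrix therefore has Frobenius norm at most $c/\sqrt N$, and so does $gg^T$.

At every level $j\ge0$, the average of $\max_sp_{v,s}^2$ over the nodes is at most $q_j^2\|\mathbf w\|^2/N$. Hence the part coming from (4.6) at level $j$ has operator norm at most $cq_j^8/N$. Its trace is at most $cq_j^8/L_j$, so its Frobenius norm is at most $cq_j^8/\sqrt{NL_j}$. Summing over $j$ and using (3.1) proves the claim.

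(b) Take $t=1$, $\mathbf u=\boldsymbol\zeta$, $\bar u_a=\zeta_a$ and $z_a=|\boldsymbol\psi_a^T\boldsymbol\zeta|+1$. Since $\sum_a(\boldsymbol\psi_a^T\boldsymbol\zeta)^2=2m$, these coordinates have squared norm at most $cN$. The forms (4.2) and (4.3) equal $\epsilon$, and the forms (4.4) and (4.5) are at least $1$.

For a leaf, let $\Delta_v=\max_s|(\mathbf B\boldsymbol\zeta-\boldsymbol\chi)_{v,s}|$. For an internal node, let $\Delta_v$ be the average of $\Delta$ over its children. By (3.2) and Jensen's inequality, the average of $\Delta_v^2$ on each level is at most $1/64$. For internal nodes choose $w_{v,s}$ so that

$$
p_{v,s}=\mathbf 1[s=s_v]+\Delta_v.
$$

For leaves the same relation holds with "$\le$".

The average over children in (4.6) is at most $1+\Delta_v$ if $s=s_v$. If $s\ne s_v$, it is at most $2/q_{j-1}+\Delta_v$, because $\pi_{s,r}$ and $\pi_{s_v,r_v}$ agree at no more than two points. So every form (4.6) is at least $1$. Since the roots carry the symbol $1$, we also have $g\ge1/4-1/8$.

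The coordinates at level $j$ have squared norm at most

$$
\frac{L_j}{q_j^2}\cdot q_j\cdot\frac N{L_j}\cdot\Bigl(\frac98\Bigr)^2\le\frac{2N}{q_j}.
$$

By (3.1), $\|\mathbf w\|^2\le cN$.

(c) Fix $\mathbf w$. Write $V=\sum_{f\in\mathcal F_E}\omega_ff(\mathbf w)_-$ and $\mathbf d=\mathbf u-t\boldsymbol\zeta$. The forms (4.2) and (4.3) give

$$
\frac1m\sum_{a\notin E}|d_a|\le2\epsilon|t|+V.
$$

The forms (4.4) and (4.5) give $\frac1{2m}\sum_a|\boldsymbol\psi_a^T\mathbf u|\le3|t|+V$. By (4.1),

$$
\|\mathbf d\|/\sqrt m\le\Lambda(4|t|+V).
$$

Let $E'=E\cup\{a:|\lambda_a|>\epsilon^{-1/4}\}$. By (3.2), $|E'|\le5\epsilon m$, and then $\frac1m\sum_{a\in E'}\lambda_a^2\le\sqrt{20\epsilon}$ by the Cauchy–Schwarz inequality. Splitting $\boldsymbol\lambda^T\mathbf d$ according to $E'$,

$$
\begin{aligned}
\frac{|\boldsymbol\lambda^T\mathbf d|}m
&\le\epsilon^{-1/4}(2\epsilon|t|+V)+(20\epsilon)^{1/4}\Lambda(4|t|+V)\\
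&\le11\Lambda\epsilon^{1/4}|t|+cV=\frac\tau8|t|+cV.
\end{aligned}
$$

Let $P_j$ be the average of $p_{v,s_v}$ over level $j$. The last estimate and (3.2) give

$$
P_0=t\,\frac{\boldsymbol\chi^T\mathbf B\boldsymbol\zeta}N+\frac{\boldsymbol\lambda^T\mathbf d}{\tau m}\ge t-\frac{|t|}4-cV.
$$

Now average (4.6) over level $j$, taking $(s,r)=(s_v,r_v)$ at each node. This gives

$$
P_j\ge P_{j-1}-3|t|/q_{j-1}-V_j,
$$

where $V_j$ is the contribution of level $j$ to $V$. By (3.1), $P_k\ge t-\frac58|t|-cV$.

Since $\sigma=0$, we have $g=t/4-P_k$. Hence

$$
g\le-\tfrac34t+\tfrac58|t|+cV\le\tfrac{11}8t_-+cV.
$$

Finally, $t_-\le V$ by (4.5). □

## 5 The Hard Training Sets

Fix $0<\delta\le1/2$. In this section $c_1,c_2,c_3$ and $h_0$ are positive constants that depend only on $\delta$. Assume that

$$
l\text{ is even},\qquad 0<\nu\le1-\delta,\qquad h_0\le h\le\nu l.
\tag{5.1}
$$

Put $n=\nu l/2$, $\mu=\delta n/(8c_0)$ and $\theta=\delta/(16c_0^2)$. Choose an admissible $N\in[c_1h/2,c_1h]$. Since $N\le2c_1n$, we can take $c_1$ so small that

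$$
\mu\ge c_0N,\qquad
\frac{32m}{\delta n}\le\frac\epsilon{100},\qquad
\frac{\theta}{c_0^3\sqrt N}\ge\frac1{\sqrt h}.
\tag{5.2}
$$

Then take $h_0$ so large that Lemma 4 applies and $\delta l\ge8$.

We use the linear kernel. The positive class $\mathbf x_1,\dots,\mathbf x_{l/2}$ consists of three groups.

1. There are $\lceil n\rceil$ copies of $\theta g/c_0$.
2. There are $\lceil\mu\omega_f\rceil$ copies of $f/c_0$ for each $f\in\mathcal F$ that is not secret.
3. All other positions are *hidden*. Each independently draws a uniform sign and a *type* $a\in\{1,\dots,2m\}$. A type $a\le m$ has probability $\nu/m$, and a type $a>m$ has probability $(1-\nu)/m$. The position holds the corresponding form (4.2), divided by $c_0$.

By (5.2) and Lemma 5(a), $\lceil\mu\omega_f\rceil\le2\mu\omega_f$. The first two groups thus use at most $n+1+\delta n/4$ positions, and at least $\delta l/4$ positions are hidden.

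The negative class is given by $\mathbf x_{l/2+i}=-\mathbf x_i$. Every entry of $\mathbf Q$ is then an inner product of two positive points.

**Lemma 6** *With probability at least $0.97$, all $\|\mathbf x_i\|\le1$ and the following hold.*

*(a) If $\sigma=1$, the data have margin $h^{-1/2}$.*

*(b) If $\sigma=0$, there is an $\boldsymbol\alpha$ feasible for (1.2), with $\alpha_{l/2+i}=\alpha_i$, such that*

$$
\mathbf e^T\boldsymbol\alpha\ge\nu,\qquad
\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha=0,\qquad
\sum_{i,j}\alpha_i\alpha_jQ_{ij}^2\le\frac{c_2\nu^2}h.
$$

*In particular, $\nu_*\ge\nu$ in this case.*

**Proof.** The number of copies of a secret form is binomial, with mean at least $\delta n/(4m)\ge2\mu/m$. By Chebyshev's inequality it is below $\mu/m$ with probability at most $16m/(\delta n)$.

Let $E$ be the set of $a\le m$ for which this happens for either sign. By (5.2) and Markov's inequality, $|E|\le\epsilon m$ with probability at least $0.99$. Assume this and (3.2). The norm bound and part (a) follow from Lemma 5(a), Lemma 5(b) and (5.2).

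For (b), let $I$ index the first group together with exactly $\lceil\mu\omega_f\rceil$ copies of each $f\in\mathcal F_E$. Since $\lceil n\rceil\theta c_0\le\mu$, Lemma 5(c) shows that for every $\mathbf w$,

$$
\sum_{i\in I}\max\{0,1-\mathbf w^T\mathbf x_i\}
\ge\lceil n\rceil\Bigl(1-\frac{\theta g(\mathbf w)}{c_0}\Bigr)+\frac\mu{c_0}\sum_{f\in\mathcal F_E}\omega_ff(\mathbf w)_-\ge n.
$$

By linear programming duality there are numbers $\hat\alpha_i\in[0,1]$, zero outside $I$, with $\sum_i\hat\alpha_i\ge n$ and $\sum_i\hat\alpha_i\mathbf x_i=0$. Set $\alpha_i=\alpha_{l/2+i}=\hat\alpha_i/l$. This vector is feasible and satisfies the first two relations.

For the third relation, note that

$$
0\preceq\sum_{i=1}^l\alpha_i\mathbf x_i\mathbf x_i^T\preceq2\nu\Bigl(gg^T+\sum_{f\in\mathcal F}\omega_fff^T\Bigr).
$$

The squared Frobenius norm of the middle matrix is $\sum_{i,j}\alpha_i\alpha_jQ_{ij}^2$. By Lemma 5(a) it is at most $4c_0^2\nu^2/N\le c_2\nu^2/h$.

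Finally, Lemma 1 gives $\nu_C\ge\nu$ for all $C$, so $\nu_*\ge\nu$. □

Next we show that each entry of $\boldsymbol\zeta$ costs about $m/\nu$ kernel evaluations.

**Lemma 7** *An algorithm that reads at most $c_3h^2/\nu$ entries of $\mathbf Q$ guesses $\sigma$ with probability at most $0.52$.*

**Proof.** Suppose the algorithm makes at most $T$ queries. We simulate it by a procedure that knows $\mathbf A$ and reads entries of $\boldsymbol\zeta$. The procedure draws all signs and types itself, and announces the signs.

Give the type $a$ also to the copies of the forms (4.3) with index $a$. Other positions that are not hidden have no type. A hidden point of type $a$ involves only $w_0$ and $\bar u_a$, and only points of type $a$ involve $\bar u_a$. Thus the announced signs determine its norm, as well as its inner product with every point not of type $a$.

To *open* a hidden position means to announce its type $a$ and, if $a\le m$, to read and announce $\zeta_a$. A query on two distinct positions is handled in three steps.

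1. Open either position if it is hidden, unopened, and has already occurred in $\lfloor m/2\rfloor$ such queries.
2. If the two types coincide, open whichever of the positions are hidden and unopened.
3. Return the inner product, which is now determined by $\mathbf A$ and the announcements.

To count the reads, fix $\mathbf A$, $\boldsymbol\zeta$, the signs and the algorithm's random choices. Consider an unopened hidden position, and condition on the history and on all other types. The only restriction on its type is that it differs from the types of its earlier query partners. This excludes at most $m/2$ types, of total prior probability at most $1/2$. So each type has at most twice its prior probability.

Step 1 opens at most $4T/m$ positions, and each causes a read with conditional probability at most $2\nu$. In each query, step 2 causes at most one read, and does so with conditional probability at most $2\nu/m$. The expected number of reads is therefore at most $10\nu T/m$.

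If $T\le\eta Nm/(1000\nu)$, more than $\eta N$ reads are needed with probability at most $0.01$. Stop the simulation in that event. Lemma 4(b) then bounds the algorithm's success probability by $0.52$. Since $Nm\ge c_1^2h^2/4$, the lemma follows. □

**Theorem 2** *Under (5.1), distinguishing data with margin $h^{-1/2}$ from data with $\nu_*\ge\nu$ requires more than $c_3h^2/\nu$ evaluations. This holds for the linear kernel and classes of equal size.*

**Proof.** By Lemma 6, a correct algorithm guesses $\sigma$ with probability at least $0.97\cdot\frac23>0.52$. Apply Lemma 7. □

## 6 The Cost of Converting Between ν and C

We can now prove the main theorem.

**Theorem 3** *For each $0<\delta\le1/2$ there are $c,h_1>0$ with the following property. If $l$ is even, $0<\nu\le1-\delta$, and $l\min\{1,C\nu\}\ge h_1$, the comparison problem requires at least*

$$
c\,l^2\min\{1,C\}\min\{1,C\nu\}
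$$

*evaluations, even for the linear kernel. If also $\delta\le1/500$, this order is attained for every kernel with $K(\mathbf x_i,\mathbf x_i)\le1$.*

**Proof.** Put $h=\delta l\min\{1,C\nu\}$ and $\nu'=\max\{\nu,h/l\}$. For large $h_1$, condition (5.1) holds with $\nu'$ in place of $\nu$.

By Lemma 1, margin $h^{-1/2}$ implies $\nu_C\le h/(Cl)\le\delta\nu$. On the other hand, $\nu_*\ge\nu'$ implies $\nu_C\ge\nu$. Theorem 2 thus gives the lower bound

$$
\frac{c_3h^2}{\nu'}=c_3h\min\{h/\nu,\,l\}\ge c_3\delta^2l^2\min\{1,C\}\min\{1,C\nu\}.
$$

The upper bound is Theorem 1. □

The lower bound carries over to the RBF kernel when $C$ is bounded.

**Theorem 4** *For each $0<\delta\le1/2$ there are $c,h_1>0$ with the following property. If $l$ is even, $0<\nu\le1-\delta$, $C\le1/\delta$, and $C\nu l\ge h_1$, the comparison problem for the kernel $e^{-\|\mathbf x-\mathbf x'\|^2}$ requires at least $cC^2\nu l^2$ evaluations.*

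**Proof.** By rescaling the data we may use the kernel $e^{-a\|\mathbf x-\mathbf x'\|^2}$, where $0<a\le1/4$ will depend only on $\delta$. Take the data of Section 5 with parameters $\delta^2$, $\nu'=(1+\delta)\nu$ and $h=a\delta C\nu l$. These satisfy (5.1) when $h_1$ is large.

Let $\mathbf Q$ and $\mathbf Q'$ be the matrices for the linear and RBF kernels. Each $Q'_{ij}$ is determined by $Q_{ii},Q_{jj},Q_{ij}$ and the labels. By Lemmas 6 and 7, it suffices to check that the two cases of Lemma 6 give the two cases of the comparison problem for $\mathbf Q'$.

The RBF feature map contains $\sqrt{2a}\,e^{-a\|\mathbf x\|^2}\mathbf x$ as an orthogonal component. If $\sigma=1$, the margin is therefore at least $\sqrt{a/h}$. Hence $\nu_C\le h/(aCl)=\delta\nu$.

If $\sigma=0$, take $\boldsymbol\alpha$ from Lemma 6 and put $\alpha'_i=e^{a\|\mathbf x_i\|^2-a}\alpha_i$. This vector is feasible, and $\mathbf e^T\boldsymbol\alpha'\ge e^{-a}\nu'$. Moreover,

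$$
\boldsymbol\alpha'^T\mathbf Q'\boldsymbol\alpha'
=e^{-2a}\sum_{i,j}\alpha_i\alpha_j\bigl(y_iy_j\cosh(2aQ_{ij})+\sinh(2aQ_{ij})\bigr).
$$

The $\cosh$ terms cancel between each point and its negative. The linear part of $\sinh$ contributes zero because $\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha=0$. Since $|\sinh x-x|\le|x|^3$ for $|x|\le1$, and $|Q_{ij}|\le1$, the expression is at most $8a^3c_2\nu'^2/h$. Lemma 1 now gives

$$
\nu_C\ge\nu\bigl(e^{-a}(1+\delta)-9c_2a^2/\delta\bigr),
$$

which is at least $\nu$ for small $a$. □

The two directions of the conversion follow.

**Corollary 1** *Fix $C>0$ and let $l$ be even. For the linear kernel and for the RBF kernel, estimating $\nu_C$ within any fixed additive error below $1/2$ requires $\Omega(l^2)$ evaluations. So does estimating the optimal value of the C-SVM within any fixed factor.*

**Proof.** Apply Theorem 3 or Theorem 4 with a sufficiently small fixed $\delta$ and $\nu=1-\delta$. In one case $J(C)\le\nu_C\le\delta$. In the other, $\nu_C\ge1-\delta$ and $J(C)\ge(1-\delta)/2$. □

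The threshold $1/2$ is sharp, since the constant estimate $1/2$ needs no evaluations.

**Corollary 2** *For each $0<\delta\le1/2$ there are $c,h_1>0$ with the following property. Let $l$ be even, $0<\nu\le1-\delta$, $0<C_0\le C_1$, and $l\min\{1,C_0\nu\}\ge h_1$. Consider the linear kernel, classes of equal size, and positive definite $\mathbf Q$. Distinguishing "every $C$ matching $\nu$ is below $C_0$" from "every $C$ matching $\nu$ is above $C_1$" requires at least*

$$
c\,l^2\min\{1,C_0\}\min\{1,C_0\nu\}
$$

*evaluations, however large $C_1$ is.*

**Proof.** Use the data of Section 5 with parameters $\delta^2$, $h=\delta l\min\{1,C_0\nu\}$ and $\nu'=\max\{(1+\delta)\nu,h/l\}$. Choose $0<s<\min\{1/2,\,2\delta\nu/C_1\}$. Multiply each point by $\sqrt{1-s}$ and append a private coordinate of value $\sqrt s$. The new matrix is $(1-s)\mathbf Q+s\mathbf I$. It is positive definite, so a matching $C$ exists.

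In case (a) of Lemma 6, Lemma 1 gives $\nu_{C_0}\le\delta\nu/(1-s)<\nu$. In case (b), $\|\boldsymbol\alpha\|^2\le1/l$, so Lemma 1 gives $\nu_{C_1}\ge\nu'-C_1s/2>\nu$. By monotonicity of $\nu_C$, these are the two cases to be distinguished. Lemma 7 gives the bound, as in the proof of Theorem 3. □

Taking $C_0=1/\nu$ shows that, for $\nu\le1-\delta$, approximating a matching $C$ within any prescribed factor requires $\Omega(l^2)$ evaluations. Taking $C_0=1$ shows that, when $\nu l$ is large, merely deciding whether the matching $C$ is below one requires $\Omega(\nu l^2)$ evaluations.

## 7 Discussions and Conclusions

Reading all of $\mathbf Q$ suffices to solve either SVM exactly. Corollaries 1 and 2 therefore show that, in worst-case kernel evaluations, even a very rough conversion between $\nu$ and $C$ costs as much as training, up to a constant factor. They also show that, for $\nu$ bounded away from one, no initialization can reduce the worst-case total cost below the order of the $\lceil\nu l\rceil$ columns used by Chang and Lin, if the method must recover the matching $C$.

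The results have several limits. The constants in the lower bounds are very small, and the dimension of the examples grows with their size. Nothing is claimed about typical data, or about algorithms that work directly with the attribute vectors. The endpoint $\nu=1$ is not covered, and the RBF bound is proved only for bounded $C$. When (1.3) is much smaller than $l^2$, we prove a matching upper bound only for comparison within a large constant factor. The cost of estimating $\nu_C$ more accurately in that range is not determined here.
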